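# The Exact Error of Learning with Integral Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms replace an integral operator by its kernel matrix on $n$ random points and extend the eigenvectors by the Nyström formula. The whole spectrum is known to converge at the parametric rate when the kernel is bounded and positive definite. We determine what happens without this hypothesis.

1. For every square integrable symmetric kernel, every distribution and every $n$, we give an explicit formula for the mean square error of the empirical spectral decomposition. It is exact up to universal constants and an additive term $\lambda_1^2/n$.
2. For a bounded kernel and $0<\alpha<1$, the squared error of the eigenvalues is $O(n^{-\alpha})$ uniformly over distributions if and only if any $n$ sections of the kernel have norm $O(n^{(1-\alpha)/2})$ in some reproducing kernel Hilbert space with kernel bounded by one. In this range no estimator has a better exponent than the kernel matrix.
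3. For graph Laplacians in dimension $d$, smoothness $s$ of the weight guarantees the parametric rate for the whole decomposition exactly when $s>d/2$.

**Keywords:** spectral convergence, indefinite kernels, Nyström extension, Bures distance, graph Laplacian

## 1. Introduction

Kernel PCA, diffusion maps and spectral clustering diagonalize a matrix built from a sample, while the object of interest is an integral operator. This paper computes the size of the discrepancy between the two spectral decompositions.

Koltchinskii and Giné (2000) proved that the spectra converge in $\ell_2$ for every square integrable symmetric kernel, if the diagonal of the matrix is deleted. They obtained a central limit theorem under a summability condition. For general bounded kernels, their truncation method gives a squared error of order $\inf_R(R/n+\sum_{j>R}\lambda_j^2)$. With smoothness $s$ in dimension $d$, this leads to the exponent $2s/(2s+d)$ found by De Castro et al. (2019) on spheres. Rosasco, Belkin and De Vito (2010) showed that concentration in a reproducing kernel Hilbert space (RKHS) gives order $1/n$ for every bounded positive definite kernel. Finer results on individual eigenvalues and eigenspaces, under additional hypotheses, are given by Araya Valdivia (2018), Barzilai and Shamir (2024), Bae and Polonik (2026) and Stankewitz and Wahl (2026).

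A parallel line of work, going back to von Luxburg et al. (2008), concerns graph Laplacians with a fixed weight. See Dias (2026) and Divol (2026) for recent results under weak regularity. Weights need not be positive definite, and Rosasco et al. (2010) handled them by postulating an auxiliary RKHS that contains their sections. They constructed one from $d+1$ derivatives. This leaves open what the error is when no such space exists, and whether the space is only a device of the proof.

We first give a two-sided formula for the error, with no assumption beyond square integrability (Theorem 3). To our knowledge no such formula was known, even for positive definite kernels. The main idea is to compare covariance operators in the Bures distance instead of the Hilbert-Schmidt norm. As a by-product we obtain the Bures risk of the sample covariance for every distribution with a finite second moment in a Hilbert space.

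Next we show that a local form of the auxiliary RKHS is necessary. Its growth characterizes both distribution-free consistency and distribution-free polynomial rates (Corollary 13). Finally we treat the graph Laplacian, where the correct exponent turns out to be $\min(1,2s/d)$, with a logarithm at $s=d/2$ (Theorem 15).

Section 2 collects the deterministic tools. Section 3 treats a fixed distribution, Section 4 the worst case over distributions, and Section 5 the Laplacian. Two longer proofs are in Appendix A.

## 2. Notation and Preliminaries

Hilbert spaces are real and separable. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants are universal, except in statements on the asymptotic order for a given kernel or where a dependence is indicated.

### 2.1 Operator theory

The Hilbert-Schmidt and trace norms are $\|\cdot\|_2$ and $\|\cdot\|_1$. For self-adjoint Hilbert-Schmidt operators, $\delta_2(A,B)$ is the infimum of the $\ell_2$ distances between enumerations of their eigenvalues, padded with zeros. If $A$ and $B$ act on the same space, then (Kato, 1987)
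$$\delta_2(A,B)\le\|A-B\|_2. \tag{1}$$
Order the eigenvalues by decreasing modulus and put $\mathrm{tail}_r(A)=(\sum_{j>r}\lambda_j^2)^{1/2}$. This is the $\delta_2$ distance to the spectra with at most $r$ nonzero terms, so it is 1-Lipschitz. Also $\mathrm{tail}_r(A)^2\ge r\lambda_{2r}^2$.

### 2.2 The Bures distance

For positive trace class operators $S=B^*B$ and $S'=B'^*B'$, put
$$d_B(S,S')^2=\operatorname{Tr}S+\operatorname{Tr}S'-2\|B'B^*\|_1 .$$
This does not depend on the factorizations and defines a metric (Masarotto et al., 2019). If $B,B'$ have the same target space, then $d_B\le\|B-B'\|_2$. If that space is $\mathbb R^n$, then $d_B=\min_O\|B-OB'\|_2$ over orthogonal matrices. In finite dimension (Bhatia et al., 2019),
$$d_B(S,S')^2=\sup_{H>0}\{\operatorname{Tr}S'(I-H)+\operatorname{Tr}S(I-H^{-1})\}. \tag{2}$$
Hence $d_B^2$ is jointly convex, and by finite rank approximation this holds in any dimension.

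The next inequality comes from quantum estimation theory (see Braunstein and Caves, 1994). We include its short proof.

**Lemma 1** *Let $S=\operatorname{diag}(\sigma_i)$ be a positive definite matrix and $Q_S(T)=\sum_{i,j}2T_{ij}^2/(\sigma_i+\sigma_j)$. Then $d_B(S,S')^2\le Q_S(S'-S)$ for every $S'\ge0$.*

**Proof** Fix $H$ in (2), and let $p_a,q_a$ be the diagonal entries of $S',S$ in an eigenbasis of $H$. The expression in (2) is at most
$$\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\le\chi:=\sum_a(p_a-q_a)^2/q_a .$$
Let $D$ be diagonal in this basis, with entries $(p_a-q_a)/q_a$. Then $\operatorname{Tr}(S'-S)D=\chi=\operatorname{Tr}SD^2$. In the original basis, $\operatorname{Tr}SD^2=\sum D_{ij}^2(\sigma_i+\sigma_j)/2$. Cauchy-Schwarz gives $\chi^2\le Q_S(S'-S)\chi$. ■

### 2.3 Perturbation theory

Let $\Lambda=\operatorname{diag}(\lambda_j)$ with $0<|\lambda_j|\le1$. Group the indices into blocks
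$$I_k=\{j:2^{-k-1}<|\lambda_j|\le2^{-k}\},\qquad k\ge0 .$$
We write $Y_k$ for the restriction of an operator $Y$ to the coordinates in $I_k$. The following lemma turns a bound on a factor into a bound on the operator. It needs no control of operator norms, which is why no logarithm is lost later.

**Lemma 2** *Let $\Lambda$ have finite size $p$, let $U$ be an isometry from $\mathbb R^p$ into a Hilbert space, and let $Y$ be any operator between the same spaces. Then*
$$\|Y\Lambda Y^*-U\Lambda U^*\|_2^2\lesssim\|(Y-U)\Lambda\|_2^2+\sum_k4^{-k}\operatorname{Tr}(Y_k^*Y_k-I)_+^3 .$$

**Proof** With $B=Y-U$, the difference is $B\Lambda U^*+U\Lambda B^*+B\Lambda B^*$. The first two terms have norm $\|B\Lambda\|_2$. Put $Z_k=B_kB_k^*$ and $Z=\sum2^{-k}Z_k$. Since $-Z\le B\Lambda B^*\le Z$, the third term has norm at most $\|Z\|_2$. For $l\le k$, Hölder's inequality gives
$$2^{-k-l}\operatorname{Tr}Z_lZ_k\le2^{-(k-l)/3}\big(4^{-l}\operatorname{Tr}Z_l^{3/2}\big)^{2/3}\big(4^{-k}\operatorname{Tr}Z_k^3\big)^{1/3}.$$
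Sum over $l\le k$, using $a^{2/3}b^{1/3}\le a+b$ and $z^{3/2}\le z+z^3$. This yields
$$\|Z\|_2^2\lesssim\sum_k4^{-k}(\operatorname{Tr}Z_k+\operatorname{Tr}Z_k^3).$$
The singular values $b_i$ of $B_k$ and $y_i$ of $Y_k$ satisfy $b_i\le y_i+1$. If $b_i>3$, then $y_i>2$ and $b_i^2\le3(y_i^2-1)$. Thus
$$\operatorname{Tr}Z_k^3\le81\operatorname{Tr}Z_k+27\operatorname{Tr}(Y_k^*Y_k-I)_+^3 .$$
Finally, $\sum4^{-k}\operatorname{Tr}Z_k\le4\|B\Lambda\|_2^2$. ■

## 3. Integral Operators Defined by a Symmetric Kernel

Let $\rho$ be a probability measure on a standard Borel space $X$, and let $K$ be a real symmetric kernel in $L^2(\rho\otimes\rho)$. Its integral operator $L_K$ on $L^2(\rho)$ has nonzero eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$ and orthonormal eigenfunctions $u_j$.

Let $x_1,\dots,x_n$ be independent with law $\rho$. The kernel matrix has entries $\mathbf K_{ij}=K(x_i,x_j)/n$ for $i\ne j$ and $\mathbf K_{ii}=K_0(x_i)/n$. Here $K_0$ is any measurable function. The usual choice is $K_0(x)=K(x,x)$, while Koltchinskii and Giné take $K_0=0$. Let $\hat\lambda_k$ be the eigenvalues of $\mathbf K$ and $\hat u_k$ its eigenvectors, orthonormal in the Euclidean norm.

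### 3.1 Extension and error

The spectral embedding and its empirical version are
$$\Psi(x)=(\lambda_ju_j(x))_j,\qquad\hat\Psi(x)=\Big(\frac1{\sqrt n}\sum_iK(x,x_i)\hat u_k(i)\Big)_{k\le n}.$$
When $\hat\lambda_k\neq0$, the $k$-th coordinate of $\hat\Psi$ is $\hat\lambda_k$ times the Nyström extension of the $k$-th eigenvector.

Eigenvectors with close eigenvalues are determined only up to mixing. We therefore compare the two sides through a linear isometry $U$ from the sequence space of $\Psi$ into $\mathbb R^n\oplus\ell_2$. Empirical objects are extended by zero on the second summand. With $\Lambda=\operatorname{diag}(\lambda_j)$ and $\hat\Lambda=\operatorname{diag}(\hat\lambda_k)$, define
$$\mathcal E_n=\inf_U\int|\hat\Psi-U\Psi|^2d\rho,\qquad\mathcal D_n=\inf_U\Big\{\|\hat\Lambda-U\Lambda U^*\|_2^2+\int|\hat\Psi-U\Psi|^2d\rho\Big\}.$$
Thus $\mathcal E_n$ is the out-of-sample error of the embedding, and $\mathcal D_n$ is the error of the whole decomposition. The first term of $\mathcal D_n$ dominates $\sum_{k,j}(\hat\lambda_k-\lambda_j)^2U_{kj}^2$, so it penalizes the mixing of distant eigenvalues. By (1),
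$$\delta_2(\mathbf K,L_K)^2\le\mathcal D_n .$$

The basis $(\hat u_k)$ can be absorbed into $U$. Let $A=(u_j(x_i)/\sqrt n)_{i,j}$, so that $A\Lambda$ is almost surely Hilbert-Schmidt. The two terms of $\mathcal D_n$ become
$$\|\mathbf K-U\Lambda U^*\|_2^2\qquad\text{and}\qquad\|(A-U)\Lambda\|_2^2 .$$
They depend only on the $\mathbb R^n$ component of $U$, which is an arbitrary contraction. The dependence is continuous, so near minimizers can be chosen measurably. Polar decomposition shows that the infimum in $\mathcal E_n$ is attained, and that
$$\mathcal E_n=d_B(\Sigma_n,\Sigma)^2,\qquad\Sigma_n=\frac1n\sum_i\Psi(x_i)\otimes\Psi(x_i),\quad\Sigma=\mathbb E\Sigma_n=\Lambda^2. \tag{3}$$

### 3.2 Bounds on eigenvalues and eigenfunctions

Put $N_j=u_1^2+\dots+u_j^2$, and define
$$\Phi_n=\sum_j\lambda_j^2\int u_j^2\min\Big(1,\frac{N_j}n\Big)d\rho,$$
$$\Delta_n=\frac1n\int(K_0-\tau_n)^2d\rho,\qquad\tau_n=\sum_j\lambda_ju_j^2\,\mathbf 1\{N_j\le n\}.$$
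Informally, the sample resolves the first $j$ eigenfunctions at $x$ when $N_j(x)\le n$. Then $\Phi_n$ is the unresolved energy, and $\Delta_n$ compares the diagonal of the matrix with the resolved part of the Mercer series.

**Theorem 3** *For every $K$, $K_0$, $\rho$ and $n$,*
$$\mathbb E\,\mathcal E_n+\frac{\lambda_1^2}n\asymp\Phi_n,\qquad\mathbb E\,\mathcal D_n+\frac{\lambda_1^2}n\asymp\Phi_n+\Delta_n,$$
*with universal constants. In particular, $\mathbb E\,\delta_2(\mathbf K,L_K)^2\lesssim\Phi_n+\Delta_n$.*

The proof uses four lemmas. The case $L_K=0$ is trivial, so by homogeneity we assume $|\lambda_1|=1$. Let $u^k=(u_j)_{j\in I_k}$, and put
$$M_k=|u^k|^2,\qquad h(v)=\min(v,v^2/n),\qquad F=\sum_k4^{-k}\int h(M_k)\,d\rho .$$
For nonnegative $a_k$, Young's convolution inequality gives
$$\sum_{l\le k}4^{-k}\sqrt{a_ka_l}\le2\sum_k4^{-k}a_k. \tag{4}$$

**Lemma 4** *We have $F/8\le\Phi_n\le2F$ and $\Phi_n\ge\frac12\sum_j\lambda_j^2\min(1,j/n)$.*

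**Proof** The function $H(v)=\int_0^v\min(1,t/n)\,dt$ is convex and at least $h(v)/2$. Moreover $u_j^2\min(1,N_j/n)\ge H(N_j)-H(N_{j-1})$. The sum of these increments over $I_k$ is at least $H(M_k)$, so $\Phi_n\ge F/8$. Summation by parts and Jensen's inequality give
$$\Phi_n\ge\sum_j(\lambda_j^2-\lambda_{j+1}^2)H(j)\ge\tfrac12\sum_j\lambda_j^2\min(1,j/n).$$
For the upper bound we claim that
$$\sum_{j\in I_k}u_j^2\min(1,N_j/n)\le\sum_{l\le k}\sqrt{h(M_k)h(M_l)} .$$
If $M_k>n$, the term $l=k$ suffices. Otherwise use $M_k\min(1,M_l/n)\le\sqrt{h(M_k)h(M_l)}$ for each $l$. Now apply (4). ■

It suffices to prove Lemmas 5 and 7 below for kernels of finite rank. Indeed, keeping finitely many initial blocks does not increase $\Phi_n$, and the operators in their statements converge in mean square as more blocks are kept.

Let $\Omega_k=\{M_k>n\}$ and $w^k=u^k\mathbf 1_{X\setminus\Omega_k}$, with coordinates $w_j$. Put $\tilde A=(w_j(x_i)/\sqrt n)_{i,j}$ and
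$$\beta_k=\int_{\Omega_k}M_k\,d\rho,\qquad\gamma_k=\frac1n\int|w^k|^4d\rho .$$
Then $F=\sum4^{-k}(\beta_k+\gamma_k)$, and
$$\mathbb E\|(A-\tilde A)\Lambda\|_2^2\le\sum_k4^{-k}\beta_k\le F. \tag{5}$$

**Lemma 5** $\mathbb E\,\mathcal E_n\lesssim F$.

**Proof** Let $G=\tilde A^*\tilde A$. By (3) and (5), it is enough to bound $d_B(\Lambda G\Lambda,\Lambda^2)^2$. By Lemma 1, this is at most
$$2\sum_{i,j}\min(\lambda_i^2,\lambda_j^2)(G-I)_{ij}^2\le4\sum_{l\le k}4^{-k}\|(G-I)_{kl}\|_2^2,$$
where the last subscripts denote blocks. The total variance of block $(k,l)$ is at most $\frac1n\int|w^k|^2|w^l|^2d\rho\le\sqrt{\gamma_k\gamma_l}$. By (4), the variances contribute $O(F)$.

The mean of the block is
$$-\int_{\Omega_k}u^k\otimes u^l\,d\rho-\int_{\Omega_l\setminus\Omega_k}u^k\otimes u^l\,d\rho .$$
By Bessel's inequality, the squared norms of the first integral sum over $l$ to at most $\beta_k$, and the squared norm of the second is at most $\beta_l$. The means therefore contribute $O(F)$ as well. ■

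The lower bound rests on the next lemma, which is proved in Appendix A.

**Lemma 6** *Let $u:X\to\mathbb R^p$ satisfy $\int u\otimes u\,d\rho=I$, and let $G=\frac1n\sum_iu(x_i)\otimes u(x_i)$. Then*
$$\mathbb E\operatorname{Tr}(G^{1/2}-I)^2\ge\frac1{48}\int h(|u|^2)\,d\rho-\frac1{24n}.$$

The last lemma says that any isometry which aligns the embeddings also aligns the operators, provided the diagonal is the right one.

**Lemma 7** *Let $\mathbf K^\tau$ be the kernel matrix with $K_0=\tau_n$. For every isometry $U$, possibly depending on the sample,*
$$\mathbb E\|\mathbf K^\tau-U\Lambda U^*\|_2^2\lesssim\Phi_n+\mathbb E\|(A-U)\Lambda\|_2^2 .$$

**Proof** Let $\tilde K=\sum\lambda_jw_j\otimes w_j$. Its kernel matrix, with the usual diagonal, is $\tilde A\Lambda\tilde A^*$. We first compare this matrix with $\mathbf K^\tau$.

Apply Lemma 2 to the operators into $L^2(\rho)$ with columns $u_j$ and $w_j$. The cubic terms vanish because $\int w^k\otimes w^kd\rho\le I$. Hence $\|K-\tilde K\|_{L^2}^2\lesssim F$, which controls the off-diagonal entries.

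For the diagonal, fix $x$ and let $k_0$ be the first index with $M_0(x)+\dots+M_{k_0}(x)>n$. If there is none, then $\tilde K(x,x)=\tau_n(x)$. Otherwise the two sums agree on the blocks before $k_0$. In each block $k\ge k_0$, the indices on which they differ have $\sum u_j(x)^2\le n$. So
$$|\tilde K(x,x)-\tau_n(x)|\le2n\,2^{-k_0}.$$
The integrand of $\Phi_n$ at $x$ is at least $4^{-k_0-1}H(n)=4^{-k_0}n/8$. Consequently $\frac1n\int(\tilde K(x,x)-\tau_n(x))^2d\rho\le32\Phi_n$, and
$$\mathbb E\|\mathbf K^\tau-\tilde A\Lambda\tilde A^*\|_2^2\lesssim\Phi_n .$$

Now apply Lemma 2 with $Y=\tilde A$. In view of (5), only the cubic terms remain. Fix $k$, and put $a_i=w^k(x_i)/\sqrt n$, $\xi_i=a_i\otimes a_i-\mathbb E\,a_i\otimes a_i$ and $\Xi=\sum\xi_i$. Since $|a_i|\le1$, each $\xi_i$ has operator norm at most one. Also $V=\sum\mathbb E\xi_i^2$ satisfies $V\le I$ and $\operatorname{Tr}V\le\gamma_k$. Expanding the powers, and using $\operatorname{Tr}(\xi_i\xi_j)^2\le\operatorname{Tr}\xi_i^2\xi_j^2$, we get
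$$\mathbb E\operatorname{Tr}\Xi^2\le\gamma_k,\qquad\mathbb E\operatorname{Tr}\Xi^4\le\operatorname{Tr}V+3\operatorname{Tr}V^2\le4\gamma_k .$$
Since $\tilde A_k^*\tilde A_k-I\le\Xi$ and $2|t|^3\le t^2+t^4$, it follows that $\mathbb E\operatorname{Tr}(\tilde A_k^*\tilde A_k-I)_+^3\le3\gamma_k$. ■

**Proof** [of Theorem 3] Lemmas 4 and 5 give $\mathbb E\mathcal E_n+1/n\lesssim\Phi_n$. Conversely, for every isometry $U$,
$$\|(A-U)\Lambda\|_2^2\ge\sum_k4^{-k-1}\|A_k-U_k\|_2^2\ge\sum_k4^{-k-1}\operatorname{Tr}\big((A_k^*A_k)^{1/2}-I\big)^2,$$
because $\operatorname{Tr}U_k^*A_k\le\|A_k\|_1$. Lemma 6 gives $\mathbb E\mathcal E_n\ge F/192-1/(72n)$, which proves the first equivalence.

Next, $\mathbb E\|\mathbf K-\mathbf K^\tau\|_2^2=\Delta_n$. Lemma 7 with the minimizer of $\mathcal E_n$ gives $\mathbb E\mathcal D_n\lesssim\Phi_n+\Delta_n$. With near minimizers of $\mathcal D_n$, it gives $\Delta_n\lesssim\Phi_n+\mathbb E\mathcal D_n$. Since $\mathcal E_n\le\mathcal D_n$, the second equivalence follows. ■

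### 3.3 Consequences

A square integrable random vector, written in the eigenbasis of its second moment operator, has the form $\Psi$. Hence (3) gives the following.

**Corollary 8** *Let $Y$ be a random vector in a Hilbert space with $\mathbb E|Y|^2<\infty$. Let $\Sigma=\mathbb E\,Y\otimes Y$ have positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and let $Y_j$ be the corresponding coordinates of $Y$. The empirical version $\Sigma_n$ of $\Sigma$ satisfies*
$$\mathbb E\,d_B(\Sigma_n,\Sigma)^2+\frac{\sigma_1}n\asymp\sum_j\mathbb E\Big[Y_j^2\min\Big(1,\frac1n\sum_{i\le j}\frac{Y_i^2}{\sigma_i}\Big)\Big].$$

**Corollary 9** *Let $K_0\in L^2(\rho)$.*

1. *We have $\mathbb E\mathcal D_n\to0$. For $0<\alpha<1$, $\mathbb E\mathcal D_n=O(n^{-\alpha})$ if and only if $\Phi_n=O(n^{-\alpha})$.*
2. *We have $\mathbb E\mathcal E_n=O(1/n)$ if and only if $\sum_j\lambda_j^2\int u_j^2N_j\,d\rho<\infty$. If $\sum|\lambda_j|u_j^2\in L^2(\rho)$, then $\mathbb E\mathcal D_n=O(1/n)$.*
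3. *Suppose $|\lambda_j|\asymp j^{-\beta}$ and $\|N_j\|_{L^2}=O(j)$. If $1/2<\beta<1$, both $\mathbb E\delta_2(\mathbf K,L_K)^2$ and $\mathbb E\mathcal D_n$ have exact order $n^{1-2\beta}$. If $\beta>1$, both are $O(1/n)$.*

**Proof** Dominated convergence gives $\Phi_n\to0$. Split $\tau_n$ into the ranges $N_j\le1$ and $m/2<N_j\le m$, with $m=2,4,8,\dots$ and $m<2n$. Cauchy-Schwarz in each range gives
$$\|\tau_n\|_{L^2}\le|\lambda_1|+\sum_m(2m\Phi_m)^{1/2}.$$
This bounds $\Delta_n$ and proves item 1.

The first claim of item 2 is monotone convergence of $n\Phi_n$. For the second, put $g=\sum|\lambda_j|u_j^2$. Then $|\tau_n|\le g$ and $n\Phi_n\le\int g^2d\rho$.

In item 3 we have $\|M_k\|_{L^2}=O(2^{k/\beta})$. If $\beta>1$, item 2 applies. If $\beta<1$, then $F$ is at most a constant times $\sum4^{-k}\min(2^{k/\beta},4^{k/\beta}/n)$, which is $O(n^{1-2\beta})$. The lower bound is $\delta_2(\mathbf K,L_K)\ge\mathrm{tail}_n(L_K)$. ■

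For a continuous positive definite kernel, $g(x)\le K(x,x)$ almost everywhere, so item 2 recovers the rate of Rosasco et al. (2010). Item 3 covers zonal kernels on spheres with power law spectrum. For these, truncation gives the exponent $(2\beta-1)/(2\beta)$, which is strictly smaller than $\min(1,2\beta-1)$.

The lower bound in Theorem 3 concerns eigenvalues and eigenfunctions together, and we do not claim it for $\delta_2$ alone. The next section shows that, in the worst case over $\rho$, the two errors have the same polynomial rates.

## 4. Distribution-Free Rates and the Auxiliary RKHS

Let $K$ be bounded, and take $K_0(x)=K(x,x)$. We write $L_{K,\rho}$ to show the measure, and put
$$s_j=s_j(K)=\sup_\rho|\lambda_j(L_{K,\rho})| .$$
Measure-independent bounds on eigenvalues were studied for smooth radial kernels by Belkin (2018).

Let $\kappa_n$ be the least number with the following property. For any $z_1,\dots,z_n\in X$, there is an RKHS on $X$, with kernel bounded by one, that contains each $K(z_i,\cdot)$ with norm at most $\kappa_n$. This is an $n$-point version of Assumption A of Rosasco et al. (2010). Equivalently,
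$$K(z_i,y)=\langle a_i,b(y)\rangle,\qquad a_i,b(y)\in\mathbb R^n,\quad|a_i|\le\kappa_n,\quad|b(y)|\le1. \tag{6}$$
Taking $b(y)$ of minimal norm makes $b$ measurable.

We will use a change of measure. Let $K_{\mu,\nu}:L^2(\nu)\to L^2(\mu)$ be the operator with kernel $K$, and suppose $\mu\le a\rho$ and $\nu\le b\rho$. Multiplying by the square roots of the densities shows that
$$\text{the $j$-th singular value of }K_{\mu,\nu}\text{ is at most }\sqrt{ab}\,|\lambda_j(L_{K,\rho})|. \tag{7}$$
For probability measures $\mu,\nu$, the choice $\rho=(\mu+\nu)/2$ gives the bound $2s_j$.

### 4.1 The kernel matrix

**Theorem 10** *For every bounded symmetric kernel and every $n$,*
$$n\,s_{2n}^2\le\sup_\rho\mathbb E\,\delta_2(\mathbf K,L_{K,\rho})^2\le\sup_\rho\mathbb E\,\mathcal D_n\lesssim\frac1n\min\Big\{\sum_{j\le n}j\,s_j^2,\ \kappa_{2n}^2\Big\}.$$
*Moreover, $\kappa_n\le2\sum_{j\le n}s_j$.*

The eigenfunctions have disappeared from this bound. The reason is the following lemma, proved in Appendix A. It says that if eigenfunctions concentrate, then some reweighting of the points has large eigenvalues.

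**Lemma 11** *Let $y_1,\dots,y_p$ be vectors, and let $S=\frac1p\sum y_l\otimes y_l$ act on their span. For a probability vector $\mu$, let $\sigma_j(\mu)$ be the decreasing eigenvalues of $\sum\mu_ly_l\otimes y_l$. Then*
$$\frac1p\sum_lQ_S(y_l\otimes y_l)\le\min\Big\{2\pi^2\sum_{j\le p}j\sup_\mu\sigma_j(\mu),\ \sup_\mu\Big(\sum_j\sqrt{\sigma_j(\mu)}\Big)^2\Big\}.$$

**Proof** [of Theorem 10] The first inequality follows from $\delta_2\ge\mathrm{tail}_n(L_{K,\rho})$, and the second from (1). For the third, call the right side $\Theta$ and fix $\rho$.

Draw a second sample $x_1',\dots,x_n'$, and let $z_1,\dots,z_{2n}$ be the pooled points. Put
$$y_l=\Big(K(z_l,\cdot),\ \big(K(z_l,z_i)/\sqrt n\big)_{i\le2n}\Big)\in L^2(\rho)\oplus\mathbb R^{2n}.$$
These vectors have the inner products of the sections $K(z_l,\cdot)$ in $L^2(\nu)$, where $\nu=\rho+\frac1n\sum\delta_{z_i}$ has mass 3. By (7), $\sigma_j(\mu)\le12s_j^2$. By (6), $K_{\mu,\nu}$ is a product of operators with Hilbert-Schmidt norms at most $\kappa_{2n}$ and $\sqrt3$, so $\sum_j\sqrt{\sigma_j(\mu)}\le\sqrt3\,\kappa_{2n}$.

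Let $S_1,S_2$ be the averages of $y_l\otimes y_l$ over the two samples, and let $S=(S_1+S_2)/2$. Exchanging $x_i$ and $x_i'$ preserves the law of the data and acts on $\mathbb R^{2n}$ by a permutation. To compute $\mathbb E\,d_B(S_1,S_2)^2$ we may therefore replace $S_1,S_2$ by
$$S\pm\frac1{2n}\sum_{i\le n}\varepsilon_i(y_i\otimes y_i-y_{n+i}\otimes y_{n+i}),$$
with independent random signs $\varepsilon_i$. Use the triangle inequality through $S$ and Lemma 1, and average over the signs. Lemma 11 then gives
$$\mathbb E\,d_B(S_1,S_2)^2\le\frac2{n^2}\,\mathbb E\sum_lQ_S(y_l\otimes y_l)\lesssim\Theta,$$
where we used $\sum_{j\le2n}js_j^2\le4\sum_{j\le n}js_j^2$.

Let $A'$ and $\Sigma_n'$ be defined from the second sample, and let $\mathbf K'=(K(x_i',x_j)/n)_{i,j}$. By Section 2.2 there is a random orthogonal matrix $O$ with
$$\mathbb E\|A\Lambda-OA'\Lambda\|_2^2+\mathbb E\|\mathbf K-O\mathbf K'\|_2^2\lesssim\Theta. \tag{8}$$
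Convexity of $d_B^2$ gives $\mathbb E\mathcal E_n\le\mathbb E\,d_B(\Sigma_n,\Sigma_n')^2\lesssim\Theta$.

Let $U$ minimize $\|(A-U)\Lambda\|_2$. It depends only on the first sample, so integration over the second sample gives $\mathbb E\|\mathbf K'-A'\Lambda U^*\|_2^2=\mathbb E\mathcal E_n$. Now write
$$\mathbf K-U\Lambda U^*=(\mathbf K-O\mathbf K')+O(\mathbf K'-A'\Lambda U^*)+(OA'\Lambda-A\Lambda)U^*+(A\Lambda-U\Lambda)U^* .$$
By (8), each term has mean square $O(\Theta)$. This proves the upper bound.

For a finite matrix $M$, the best constant in a factorization (6) equals the maximum of $\|\operatorname{diag}(v)M\operatorname{diag}(w)\|_1$ over unit vectors $v,w$ (Lee et al., 2008). By (7), the constant $2\sum_{j\le n}s_j$ is thus admissible when $y$ ranges over any finite subset of $X$. The admissible tuples $(a_i)$ form compact sets with the finite intersection property, so one tuple works for all $y$. ■

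### 4.2 Arbitrary estimators

An estimator here is any measurable rule that returns a spectrum. It may use the sample and the whole function $K$. The next proof adapts the moment matching priors used for support size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019).

**Theorem 12** *There is a universal $C$ such that, for $n\ge2$ and $r=\lceil Cn\log^4n\rceil$, every estimator $\hat\ell$ satisfies*
$$\sup_\rho\mathbb E\,\delta_2(\hat\ell,L_{K,\rho})^2\ge r\,s_{2r}^2/288 .$$

**Proof** Let $L$ be the least integer with $(L+1)!\ge4n$, and put $B=4L^2$. Choose $C$ so that $nB^2\le r$.

Every point of $[0,1/B]$ is within $B^{-2}$ of a node $1/m$ with $B\le m\le B^2$. On this interval, Markov's inequality gives $\|P'\|_\infty\le2L^2B\|P\|_\infty$ for polynomials of degree at most $L$. Hence $|P(0)|\le2\max_m|P(1/m)|$. By Hahn-Banach there are numbers $c_m$ such that, for all these polynomials,
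$$P(0)=\sum_mc_mP(1/m),\qquad\sum_m|c_m|\le2. \tag{9}$$
In particular, $Z:=\sum c_m^+=1+\sum c_m^-\le3/2$.

Fix $\rho$, and let $\rho_m$ be the empirical measure of $m$ independent points from $\rho$. Consider $l\le L$ draws from $\rho_m$. Their indices coincide according to a given partition with $b$ classes with probability $m(m-1)\cdots(m-b+1)/m^l$. So the joint law of the draws is a polynomial in $1/m$ of degree at most $L$, whose value at zero is $\rho^{\otimes l}$.

Define two laws for a random measure. Under law 0, it is a fresh copy of $\rho_m$ with probability $c_m^+/Z$. Under law 1, it is $\rho$ with probability $1/Z$ and a fresh copy of $\rho_m$ with probability $c_m^-/Z$. By (9), up to $L$ draws have the same distribution under both laws.

For $i=0,1$, let prior $i$ be the law of the average $\mu$ of $n$ independent measures with law $i$. In $n$ draws from $\mu$, some component is used more than $L$ times with probability at most $n/(L+1)!\le1/4$. The two laws of the sample are therefore within $1/4$ in total variation.

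Put $t=\mathrm{tail}_r(L_{K,\rho})$. Under prior 0, $\mu$ is supported on at most $r$ points, so $\mathrm{tail}_r(L_{K,\mu})=0$. Under prior 1, the fraction of components equal to $\rho$ has mean at least $2/3$. With probability at least $1/2$ it is at least $1/3$, and then $\mathrm{tail}_r(L_{K,\mu})\ge t/3$ by (7).

Consider the event $\mathrm{tail}_r(\hat\ell)\ge t/6$ under prior 0 and its complement under prior 1. The probabilities of an error of at least $t/6$ sum to at least $1-\frac14-\frac12$. The worst-case risk is thus at least $t^2/288$. Take the supremum over $\rho$. ■

**Corollary 13** *For $0<\alpha<1$ the following are equivalent.*

1. $\sup_\rho\mathbb E\,\mathcal D_n=O(n^{-\alpha})$.
2. $\sup_\rho\mathbb E\,\delta_2(\mathbf K,L_{K,\rho})^2=O(n^{-\alpha})$.
3. $s_j=O(j^{-(1+\alpha)/2})$.
4. $\kappa_n=O(n^{(1-\alpha)/2})$.

*If any estimator has worst-case risk $O(n^{-\alpha})$, these statements hold for every smaller positive exponent. A uniformly consistent estimator exists if and only if $\kappa_n=o(\sqrt n)$, and then the kernel matrix is one.*

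**Proof** Theorem 10 gives $1\Rightarrow2\Rightarrow3\Rightarrow4\Rightarrow1$. It gives the same cycle for $\alpha=0$ with $o$ in place of $O$. Theorem 12 converts the risk of any estimator into a bound on $s_{2r}$. This bound extends to all indices, because $s_j$ decreases and consecutive values of $r$ have bounded ratio. ■

## 5. Asymmetric Graph Laplacian

Let $W$ be a symmetric measurable weight, with degrees $m(x)=\int W(x,y)\,d\rho(y)$ and $m_n(x)=\frac1n\sum_iW(x,x_i)$. The Laplacians are
$$\mathbb Lf=f-\frac1m\int W(\cdot,y)f(y)\,d\rho(y),\qquad(\mathbf Lv)_i=v_i-\frac1{n\,m_n(x_i)}\sum_jW(x_i,x_j)v_j .$$
We assume that, for some $c>0$ and all $x,y$,
$$0\le W(x,y)\le1,\qquad W(x,x)\ge c,\qquad m(x)\ge c. \tag{10}$$
This permits discontinuous and localized weights. Rosasco et al. (2010) suggested that a lower bound on the degree might replace their lower bound on $W$.

### 5.1 Extension and error

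Normalize the eigenfunctions of $I-\mathbb L$ in $L^2(m\rho)$, and the eigenvectors $v$ of $I-\mathbf L$ in the norm given by $\frac1n\sum m_n(x_i)v_i^2$. The diffusion map (Coifman and Lafon, 2006) lists the eigenfunctions multiplied by their eigenvalues. Its empirical version has coordinates
$$x\mapsto\frac1{n\,m_n(x)}\sum_iW(x,x_i)v_i,$$
with $0/0=0$. Define $\mathcal D_n^{\mathbb L}$ as in Section 3.1, using these two maps, the eigenvalues of $I-\mathbb L$ and $I-\mathbf L$, and the measure $m\rho$.

**Proposition 14** *Under (10), let $\Phi_n,\Delta_n$ be those of the kernel $K(x,y)=W(x,y)/\sqrt{m(x)m(y)}$. With constants depending only on $c$,*
$$\mathbb E\,\mathcal D_n^{\mathbb L}+\frac1n\asymp\Phi_n+\Delta_n\lesssim\frac1n\sum_{j\le n}j\,s_j(W)^2 .$$

**Proof** Multiplication by $\sqrt m$ carries $I-\mathbb L$ unitarily to $L_K$, and $|\lambda_1|=1$. Put $g=\sqrt{m/m_n}$. The matrix $I-\mathbf L$ corresponds to the symmetric matrix with entries $g(x_i)\mathbf K_{ij}g(x_j)$. In the same coordinates, $\sqrt m$ times the empirical diffusion map has entries $g(x)^2K(x,x_i)g(x_i)/\sqrt n$. Therefore $|(\mathcal D_n^{\mathbb L})^{1/2}-\mathcal D_n^{1/2}|^2$ is at most
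$$\frac1{n^2}\sum_{i,j}K(x_i,x_j)^2\big(g(x_i)g(x_j)-1\big)^2+\frac1n\sum_i\int K(x,x_i)^2\big(g(x)^2g(x_i)-1\big)^2d\rho(x).$$

In each term, condition on the two points involved. At those points $m_n-m$ has second moment $O(1/n)$. By Hoeffding's inequality, $m_n\ge c/2$ there except with exponentially small probability, and then $|g-1|\lesssim|m_n-m|$. On the exceptional event the term is polynomially bounded in $n$, because $m_n(x_i)\ge c/n$ and $W(x,x_i)\le n\,m_n(x)$. So the display has mean $O(1/n)$.

Now apply Theorems 3 and 10, noting that $s_j(K)\le s_j(W)/c$ and $s_1(K)\ge1$. ■

### 5.2 Smooth weight functions

Let $X$ be a Borel subset of the torus $\mathbb T^d$. After rescaling, this covers bounded subsets of $\mathbb R^d$. Call $W$ *$s$-smooth* if there is a constant $C_W$ such that, for every $y$ and every integer $R\ge1$, $W(\cdot,y)$ is uniformly within $C_WR^{-s}$ of a trigonometric polynomial of degree at most $R$ in each variable. By Jackson's theorem, this holds when the sections extend to a bounded set of the Hölder-Zygmund space of order $s$.

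**Theorem 15** *If $W$ is $s$-smooth, then for every $\rho$ satisfying (10),*
$$\mathbb E\,\mathcal D_n^{\mathbb L}\le C\begin{cases}n^{-2s/d},&s<d/2,\\ n^{-1}\log(2n),&s=d/2,\\ n^{-1},&s>d/2,\end{cases}$$
*where $C$ depends only on $c,C_W,s,d$. For each $0<s\le d/2$ there is an $s$-smooth weight $1/2\le W\le1$ on $\mathbb T^d$ that attains this order under the uniform distribution. If $s<d/2$, its eigenvalue error alone has this order, and every estimator of the spectrum of $I-\mathbb L$ has worst-case risk at least a constant times $(n\log^4n)^{-2s/d}$.*

**Proof** For any measure $\rho$, project the sections of $W$ onto the trigonometric polynomials of degree $R$. This gives $\mathrm{tail}_{(2R+1)^d}(L_{W,\rho})\le C_WR^{-s}$. Hence $s_j(W)=O(j^{-1/2-s/d})$, and Proposition 14 gives the upper bound.

For $R$ a power of two, the Rudin-Shapiro construction (Rudin, 1959) provides a polynomial $P_R(\theta)=\sum_{R\le k<2R}\pm e^{2\pi ik\theta}$ with $|P_R|\le\sqrt{2R}$. Put
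$$f(x)=\operatorname{Re}\sum_{R=1,2,4,\dots}R^{-s-d/2}\prod_{l\le d}P_R(x^{(l)}),\qquad W(x,y)=\tfrac34+\epsilon f(x+y).$$
The term of index $R$ is bounded by $2^{d/2}R^{-s}$. So $W$ is $s$-smooth, and $1/2\le W\le1$ for small $\epsilon>0$.

Under the uniform distribution $m=3/4$. The singular values of the kernel $f(x+y)$ are the moduli of the Fourier coefficients of $f$. Hence $|\lambda_j|\asymp j^{-1/2-s/d}$. Proposition 14 and the last inequality of Lemma 4 give the lower bound on $\mathbb E\mathcal D_n^{\mathbb L}$. For $s<d/2$, the bound $\delta_2\ge\mathrm{tail}_n$ gives it for the eigenvalues.

Finally, under any measure $\mu$ the normalized operator has the same rank as $L_{W,\mu}$. Its singular values are at least as large, because $m\le1$. The proof of Theorem 12 therefore applies with $s_j(W)$. ■

**Remark 16** *Take $s=d/2$ and divide the term of index $R$ in $f$ by $\log(2R)$. Then $s_j(W)\asymp1/(j\log(2j))$, so the rate is $1/n$ for every distribution. Under the uniform distribution $L_W$ is not trace class, so no RKHS with bounded kernel contains the sections of $W$ as a bounded set. Thus a global auxiliary RKHS is not necessary for the parametric rate, although its local form characterizes every slower polynomial rate.*

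## Appendix A. Some Proofs

**Proof** [of Lemma 6] Put $a_i=u(x_i)/\sqrt n$, $z_i=|a_i|^2$ and
$$\zeta_i=\frac{a_i\otimes a_i}{\max(1,z_i)},\qquad\bar\zeta=\mathbb E\zeta_i,\qquad Z=\sum_i(\zeta_i-\bar\zeta).$$
We drop the index for a generic term. Let $f=\int h(|u|^2)\,d\rho=n\,\mathbb E\min(z,z^2)$. Then
$$\langle a,\zeta a\rangle=\min(z,z^2),\qquad\operatorname{Tr}\zeta^2\le\min(z,z^2),\qquad|\zeta a|^2\le\min(z,z^2).$$
Also $\operatorname{Tr}\zeta=\min(z,1)\le\frac n2\min(z,z^2)+\frac1{2n}$. By independence,
$$\mathbb E\operatorname{Tr}Z(G-I)=f-\operatorname{Tr}\bar\zeta\ge\frac f2-\frac1{2n},\qquad\mathbb E\operatorname{Tr}Z^2\le f .$$
In $\mathbb E\operatorname{Tr}Z^2(G-I)$, only the terms with three equal indices survive. So
$$\mathbb E\operatorname{Tr}Z^2(G-I)\le n\,\mathbb E|(\zeta-\bar\zeta)a|^2\le2f+2\operatorname{Tr}\bar\zeta^2\le4f,$$
and hence $\mathbb E\operatorname{Tr}Z^2(I+G)\le6f$.

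Use $2(\sqrt t-1)^2\ge(t-1)^2/(1+t)$ and complete the square. For every $\epsilon>0$,
$$2\operatorname{Tr}(G^{1/2}-I)^2\ge\operatorname{Tr}(G-I)^2(I+G)^{-1}\ge2\epsilon\operatorname{Tr}Z(G-I)-\epsilon^2\operatorname{Tr}Z^2(I+G).$$
Take expectations with $\epsilon=1/12$. ■

**Proof** [of Lemma 11] We start with the second bound. Since $2/(\sigma+\sigma')\le(\sigma\sigma')^{-1/2}$, we have $Q_S(y\otimes y)\le\langle y,S^{-1/2}y\rangle^2$. Let $Y$ have rows $y_l/\sqrt p$, so that $YS^{-1/2}$ is an isometry. If $\frac1p\sum g_l^2=1$, then
$$\frac1p\sum_lg_l\langle y_l,S^{-1/2}y_l\rangle\le\|\operatorname{diag}(g)Y\|_1=\sum_j\sqrt{\sigma_j(\mu)},\qquad\mu_l=g_l^2/p .$$
Taking the supremum over $g$ proves the second bound.

For the first, let $q_l(t)=\langle y_l,(S+t)^{-1}y_l\rangle$. Since
$$\int_0^\infty\frac{dt}{(\sigma+t)(\sigma'+t)}\ge\frac2{\sigma+\sigma'},$$
we have $Q_S(y_l\otimes y_l)\le\int_0^\infty q_l^2\,dt$.

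If $y_l\ne0$, the function $e=t\,q_l(t)$ increases strictly from $0$ to $|y_l|^2$. Let $w_l(e)=1/t$ be the reciprocal of its inverse, and set $w_l(e)=0$ for $e\ge|y_l|^2$. Integration by parts gives $\int q_l^2\,dt=2\int q_l\,de=2\int_0^\infty e\,w_l(e)\,de$. The left side of the lemma is therefore at most
$$2\int_0^\infty R(e)\,de,\qquad R(e)=\frac ep\sum_lw_l(e).$$

Fix $e$ with $R=R(e)>0$, and order the points so that $w_1\le\dots\le w_p$. We telescope a log-determinant, as in the elliptical potential argument of sequential regression (Lai and Wei, 1982). Put $T_l=\frac1p\sum_{i\le l}w_i\,y_i\otimes y_i$, so that $T_l\le w_lS$. Concavity gives
$$\log\frac{\det(I+T_l)}{\det(I+T_{l-1})}\ge\frac{w_l}p\langle y_l,(I+T_l)^{-1}y_l\rangle\ge\frac{w_l}p\langle y_l,(I+w_lS)^{-1}y_l\rangle=\frac{e\,w_l}p .$$
Moreover $T_p=(R/e)\sum\mu_l\,y_l\otimes y_l$, with $\mu$ proportional to $w$. Put $b_j=j\sup_\mu\sigma_j(\mu)$. Summing over $l$, we obtain
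$$R\le\sum_{j\le p}\log\Big(1+\frac Rj\cdot\frac{b_j}e\Big).$$
Now use
$$2\log(1+ab)\le\log(1+a^2/\pi^2)+\log(1+\pi^2b^2),\qquad\int_0^\infty\log(1+a^2/v^2)\,dv=\pi a .$$
The second identity gives $\sum_j\log(1+R^2/(\pi j)^2)\le R$. Hence
$$R(e)\le\sum_{j\le p}\log(1+\pi^2b_j^2/e^2),$$
and integration gives $\int_0^\infty R(e)\,de\le\pi^2\sum_{j\le p}b_j$. ■
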